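\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\p}{\bm{p}}
\newcommand{\y}{\bm{y}}
\newcommand{\la}{\bm{\lambda}}
\newcommand{\ph}{\hat{\bm{p}}_{n}}
\newcommand{\gh}{\hat{\bm{g}}_{n}}
\newcommand{\hh}{\hat{\bm{h}}_{n}}
\newcommand{\fh}{\hat{\bm{\phi}}_{n}}
\newcommand{\xh}{\hat{\bm{\xi}}_{n}}

\title{Stacked estimators of a discrete distribution\\ beyond the quadratic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex combinations of the empirical estimator of a distribution on $\N$ with Grenander estimator, with the rearrangement estimator, or with an arbitrary estimator trained on a slightly smaller sample. The error is measured in $\ell_k$-norm, and nothing is assumed about the distribution. We introduce leave-one-cell-out cross-validation. For every $1<k<\infty$, and up to the noise level of one cell, the resulting estimator is never worse than the constrained estimator and matches the best combination within an arbitrarily small fraction of the risk of the empirical estimator. The range of $k$ is exact: for $k=1$ and $k=\infty$ no method has this property. In total variation the price of stacking is bounded by a multiple of the risk of the empirical estimator with $n\log n$ observations, and the factor $\log n$ cannot be improved. We also show that least-squares cross-validation can lose a power of $n$ for every finite $k\neq2$.
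\end{abstract}

\tableofcontents

\section{Introduction}

This work starts from the paper \cite{pas} on stacking of shape constrained estimators of a probability mass function (p.m.f.). Grenander estimator and the rearrangement estimator of a decreasing p.m.f.\ were analysed in \cite{jw}. The convex, log-concave and unimodal cases followed in \cite{durot}, \cite{bjrp} and \cite{bj}. These estimators can be much more accurate than the empirical one, but they are inconsistent when the assumed shape is wrong. In \cite{pas} Pastukhov proposed to mix the constrained estimator with the empirical estimator, with the weight selected by least-squares cross-validation, in the spirit of \cite{fh,stone}. He proved consistency in every $\ell_k$-norm. His simulations in $\ell_1$ and $\ell_2$ suggest much more, namely that the mixture keeps the gain of the constraint and loses nothing when the constraint fails. Cross-validation for other loss functions is posed there as an open direction.

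We ask for which $k$ a constraint can be used at no cost in this sense, uniformly over all distributions. For $k=2$ the loss is, up to a constant, affine in the unknown p.m.f., so held-out observations estimate it without bias. This is the basis of the oracle inequalities in \cite{rt,celisse,al}. For $k\ne2$ there is no such identity, and the known general methods lose a constant factor. In total variation the minimum distance method gives the factor $3$, cf.\ \cite{yat,dl}, and the best possible factor for general candidates is $2$, cf.\ \cite{bkm}. The procedure of \cite{gold} for general $L_k$-risks in the Gaussian model also has a leading constant larger than one.

We show that the factor disappears when one of the two candidates is the empirical estimator, provided that $1<k<\infty$. The other candidate may be arbitrary if a small fraction of the sample is withheld from it. For Grenander and rearrangement estimators nothing is withheld: the estimator is that of \cite{pas} with a new mixture parameter. We also prove that the statement fails at both end points, already for Grenander estimator and for every method of estimation.

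The main step is to estimate the $\ell_k$-loss of an arbitrary estimator from the data on which it was trained, with an error of smaller order than the loss of the empirical estimator. The closest earlier result is \cite{jhw}, where the $\ell_1$-distance to a \emph{fixed} p.m.f.\ is estimated with effective sample size $n\log n$. That paper belongs to the theory of non-smooth functionals, cf.\ \cite{lns,cl,vv11,wy}, from which we take the ideas of smoothing the functional and of matching moments in lower bounds. We smooth with a deconvolution kernel, cf.\ \cite{sc}. Our variance bound is an application of the classical Charlier expansion, and it plays the part that the second order Stein formula of \cite{bz} plays for the quadratic loss. A different oracle in total variation, which ignores the labels of the cells and therefore cannot use a shape, was matched in \cite{vv16}.

Section \ref{s2} fixes the setting, and Section \ref{s3} constructs the mixture parameter. The oracle inequality and the lower bounds are in Section \ref{s4}. Section \ref{s5} treats least-squares cross-validation, and Section \ref{s6} lists what remains open. Three technical lemmas are proved in Appendix.

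\section{Statement of the problem and notation}\label{s2}

Let $z_1,z_2,\dots$ be i.i.d.\ with an arbitrary p.m.f.\ $\p$ on $\N=\{0,1,\dots\}$. We observe $z_1,\dots,z_n$. We write $\ph$ for the empirical p.m.f.\ and $\gh$ for Grenander estimator, i.e.\ the $\ell_2$-projection of $\ph$ onto the decreasing sequences. For a second estimator $\hh$ let
\[
\fh(\beta)=\beta\hh+(1-\beta)\ph,\qquad 0\le\beta\le1 .
\]
We consider two cases.
\begin{itemize}
\item[(a)] $\hh=H(z_1,\dots,z_m)$, where $H$ is any map from $\N^m$ to probability vectors, and $m\le(1-\tau)n$ for some $\tau\in(0,1]$.
\item[(b)] $\hh=\Psi(\ph)$, where $\Psi$ maps finitely supported probability vectors to probability vectors and $\|\Psi(\bm u)-\Psi(\bm v)\|_k\le\|\bm u-\bm v\|_k$. In this case we put $\tau=1$.
\end{itemize}
Case (a) covers every estimator mentioned in the introduction. Case (b) covers the rearrangement estimator and Grenander estimator for all $k$. For the former see \cite[Theorem 3.5]{ll}. For the latter, note that the isotonic projection is continuous and piecewise linear, and each linear piece averages over blocks, cf.\ \cite{yb}.

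The risk of an estimator $\xh$ is
\[
R_k(\xh)=\big(\E\|\xh-\p\|_k^k\big)^{1/k}\quad(1\le k<\infty),\qquad R_\infty(\xh)=\E\|\xh-\p\|_\infty ,
\]
and the oracle risk is $R_k^*=\min_{0\le\beta\le1}R_k(\fh(\beta))$. The noise level of one cell is
\[
\sigma_n=\Big(\frac{\|\p\|_\infty}{n}+\frac1{n^2}\Big)^{1/2}\le\sqrt{2/n}.
\]
We say that \emph{the oracle is attainable in $\ell_k$} if for every $\varepsilon>0$ there are a constant $C_\varepsilon$ and estimators $\xh$ such that
\begin{equation}\label{att}
R_k(\xh)\le R_k^*+\varepsilon R_k(\ph)+C_\varepsilon\sigma_n\qquad\text{for all $n$ and all $\p$.}
\end{equation}

For finite $k$ and $t>0$ define
\[
s_k(\lambda)=\lambda(1+\lambda)^{k/2-1},\qquad V_k(t)=t^{-k}\sum_j s_k(tp_j).
\]
The quantity $V_k(t)$ describes the error of the empirical estimator with $t$ observations. Indeed, the moment bounds at the start of Appendix give
\begin{equation}\label{VR}
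R_k^k(\ph)\le cV_k(n),\qquad V_k(n)\le c\big(R_k^k(\ph)+\sigma_n^k\big).
\end{equation}
Here and below $c$ is a positive constant which depends on $k$ only and may change from line to line. Directly from the definition, for $A\ge1$,
\begin{equation}\label{scal}
A^{-k}V_k(t)\le V_k(At)\le A^{-\min(k-1,\,k/2)}V_k(t).
\end{equation}

We will also use a consequence of Marshall's lemma. Let $F_n$ be the empirical distribution function. Let $\bm g$ be a decreasing p.m.f.\ with distribution function $G$, whose support contains the sample and consists of $J$ constant regions. Then
\begin{equation}\label{marsh}
\|\gh-\bm g\|_1\le4J\sup|F_n-G|.
\end{equation}
Indeed, the least concave majorant of $F_n$ is within $\sup|F_n-G|$ of $G$, and $\gh-\bm g$ changes sign at most once on each region.

\section{Data-driven selection of the mixture parameter $\beta$}\label{s3}

Fix $1\le k<\infty$ and an accuracy parameter $A\ge1$. The construction involves a small constant $c_0\le1/6$ and a large constant $c_2$. Both depend on $k$ only and are chosen in the proof of Theorem \ref{main}. Put $\alpha=\min(k-1,1)$ and
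\[
\eta=c_0A^{-k},\quad K=\eta^{-k-2},\quad \delta=\min(\eta^{2k},\tau/3),\quad
b=\begin{cases}c_0A^{-1/2},&k=1,\\ c_0(K^{k-1}A^k)^{-1/\alpha},&k>1.\end{cases}
\]
The letter $C$ denotes constants bounded by $(K/\delta)^c\exp(c/b^2)$. They do not depend on $n$, $\p$ or $\hh$. In case (b) we set $m=\lceil(1-3\delta)n\rceil$ and $H(z_1,\dots,z_m)=\Psi(\hat{\bm p}_m)$, so that $H$ is defined in both cases.

First, we make the cells independent. Let $\nu=(1-\delta)n$, draw $N\sim Pois(\nu)$ independently of the data, and let $\y$ be the frequency vector of $z_1,\dots,z_N$. The counts $y_j$ are independent Poisson variables with means $\lambda_j=\nu p_j$.

For a finitely supported frequency vector $\bm u$, define a random vector $\bm Q(\bm u)$ as follows. Take $u_j$ copies of each $j$, delete each copy independently with probability $\delta$, and order the remaining ones at random. If at least $m$ remain, then $\bm Q(\bm u)$ is $\nu$ times the value of $H$ at the first $m$ of them. Otherwise $\bm Q(\bm u)=\bm0$. Expectation over this randomisation is denoted by $\E_*$.

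Second, we isolate the unknown part of the loss. Moving a count $a$ with mean $\lambda$ to $a+r$ changes the loss by $|r|^k$ plus a cross term. We keep the cross term only when $r$ is comparable to the noise:
\[
\psi(a,r,\lambda)=\big(|a-\lambda+r|^k-|a-\lambda|^k-|r|^k\big)\,1\{|r|\le K\sqrt{a+1}\}.
\]
For a sequence $\mu=(\mu_a)_{a\in\N}$ of probability measures on $\R$ let
\[
\rho_\mu(\lambda)=\sum_{a\ge0}e^{-\lambda}\frac{\lambda^a}{a!}\int\psi(a,r,\lambda)\,\mu_a(dr).
\]
Let $\y^{j\to a}$ be $\y$ with its $j$th entry replaced by $a$. We write $\rho_{j,\beta}$ for $\rho_\mu$ when $\mu_a$ is the law of $\beta(Q_j(\y^{j\to a})-a)$ with $\y$ fixed. This function is computed from the counts of the other cells only. Its value at $\lambda_j$ is the expected cross term of the cell $j$.

Third, we estimate this value from the single count $y_j$ which was left out. Fix a real radial Schwartz function $\kappa$ on $\R^2$ with integral one, whose Fourier transform $\hat\kappa$ vanishes outside the unit disc. Let $\kappa_b(v)=b^{-2}\kappa(v/b)$, and let $\tilde\kappa_b$ be the function with Fourier transform $e^{|\omega|^2/4}\hat\kappa(b\omega)$. For a function $\rho$ on $(0,\infty)$ put $F_\rho(v)=\rho(|v|^2)/|v|^2$, and define $\U\rho(0)=0$ and
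\[
\U\rho(a)=a\int_{\R^2}(F_\rho*\tilde\kappa_b)(v)\,\frac{|v|^{2(a-1)}e^{-|v|^2}}{\pi(a-1)!}\,dv,\qquad a\ge1 .
\]
Finally, let $w(\lambda)=A^{-k}s_k(A\lambda)$, so that $A^{-k}s_k\le w\le s_k\le\sqrt{s_{2k}}$.

\begin{lem}\label{dec}
Let $Y\sim Pois(\lambda)$ and let $c_0$ be small enough. The following holds with $c$ not depending on $c_0$.
\begin{itemize}
\item[(i)] If $\sum_i|\rho_i|\le\sqrt{s_{2k}}$, then $\sum_i|\U\rho_i(a)|\le e^{c/b^2}a^{k/2}$ for all $a$.
\item[(ii)] $|\E\,\U\rho_\mu(Y)-\rho_\mu(\lambda)|\le c\,w(\lambda)$ for every sequence $\mu$.
\item[(iii)] $|\E\,\U w(Y)-w(\lambda)|\le w(\lambda)/2$.
\end{itemize}
\end{lem}
\begin{proof} See Appendix. \end{proof}

The \emph{leave-one-cell-out criterion} and the estimated size of its bias are
\[
CV(\beta)=\beta^k\,\E_*\|\bm Q(\y)-\y\|_k^k+\sum_j\U\rho_{j,\beta}(y_j),\qquad T=\sum_j\U w(y_j).
\]
Only the observed cells contribute to the two sums over $j$. On the grid $B=\{0\}\cup\{(1-\eta)^l:l\in\N\}$ we select
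\begin{equation}\label{rule}
\hat\beta_n=\mathop{\rm argmin}_{\beta\in B}\big[CV(\beta)+c_2T_+1\{\beta\ne1\}\big],\qquad \fh=\fh(\hat\beta_n),
\end{equation}
taking the largest minimiser. If $N>n$, then $\y$ is not observed and we put $\hat\beta_n=1$. The loss is convex in $\beta$, so averaging $\hat\beta_n$ over $N$ removes the randomisation without increasing the risk.

The grid is infinite, but the cross terms are summable over it. For real $x$ and $r$,
\begin{equation}\label{cross}
\big||x+r|^k-|x|^k-|r|^k\big|\le c\min(|x|,|r|)\max(|x|,|r|)^{k-1}.
\end{equation}
Bounding the minimum by $|xr|^{1/2}$ and summing a geometric series, we get
\begin{equation}\label{env}
\sup_r\sum_{\beta\in B}|\psi(a,\beta r,\lambda)|\le C\psi^*(a),\qquad
\psi^*(a)=|a-\lambda|^{1/2}\big(\sqrt{a+1}+|a-\lambda|\big)^{k-1/2}.
\end{equation}
By (\ref{mom2}) we have $\E\psi^*(Y)^2\le cs_{2k}(\lambda)$, hence $\sum_{\beta\in B}|\rho_{j,\beta}|\le C\sqrt{s_{2k}}$. Lemma \ref{dec}(i) then gives $CV(\beta)\to0=CV(0)$ as $\beta\to0$ in $B$, so the minimum in (\ref{rule}) exists.

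For comparison, let $k=2$ and drop the truncation. Then $\rho_\mu(\lambda)=2\E(Y-\lambda)r_Y$, where $r_a$ is the mean of $\mu_a$. By the identity of \cite{hudson} this has the unbiased estimator $2Y(r_Y-r_{Y-1})$, which leaves out one observation. For other $k$ we have to vary the whole count of the cell.

\section{Theoretical properties of the estimator}\label{s4}

\subsection{Accuracy of the criterion}

In this subsection $\y$ is defined from the infinite sequence $z_1,z_2,\dots$, also when $N>n$. Put
\[
S=\sum_js_k(\lambda_j),\qquad S'=\sum_js_{2k}(\lambda_j),\qquad W=\sum_jw(\lambda_j)=\nu^kV_k(A\nu).
\]
Then $\eta S\le c_0W$ and $W\le S$. The letter $X$ denotes a non-negative random variable which does not depend on $\beta$, satisfies $\E X^2\le CS'$, and may change from line to line.

Given $N$, draw $N'\sim Bin(N,1-\delta)$ independently of the data. Let $\y'$ be the frequency vector of $z_1,\dots,z_{N'}$, and let
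\[
\bm q=\nu H(z_1,\dots,z_m)1\{N'\ge m\}.
\]
The pairs $(y_j,y_j')$ are independent, and $y'_j$ is $Bin(y_j,1-\delta)$ given $y_j$. Given $\y$, the vector $\bm q$ has the law of $\bm Q(\y)$. We write $\y'_{-j}$ for $\y'$ without its $j$th entry.

The next lemma is the reason why no regularity of $H$ is needed.

\begin{lem}\label{var}
If $\E[f_j(y_j,\y'_{-j})\mid\y'_{-j}]=0$ for all $j$, then
\[
\E\Big(\sum_j\E[f_j(y_j,\y'_{-j})\mid\y]\Big)^2\le\frac1\delta\sum_j\E f_j(y_j,\y'_{-j})^2 .
\]
\end{lem}
\begin{proof} See Appendix. \end{proof}

We compare the conditional loss of the stacked estimator with its Poisson version:
\[
L(\beta)=\nu^k\,\E\big[\|\fh(\beta)-\p\|_k^k\,\big|\,\y\big],\qquad
M(\beta)=\E\big[\|\beta\bm q+(1-\beta)\y-\la\|_k^k\,\big|\,\y\big].
\]

\begin{lem}\label{depois}
With $c$ not depending on $c_0$, we have $L(0)\le cS+X$ and
\[
|L(\beta)-M(\beta)|\le\eta L(\beta)+c\eta S+X\qquad\text{for all }\beta\in[0,1].
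\]
\end{lem}
\begin{proof} See Appendix. \end{proof}

\begin{theorem}\label{acc}
There is $c_1\ge1$, depending on $k$ only, such that for all small enough $c_0$
\[
\big|CV(\beta)-(L(\beta)-L(0))\big|\le c_1\eta L(\beta)+c_1W+X\qquad\text{for all }\beta\in B.
\]
Moreover, $L(0)\le c_1S+X$ and $W/2-X\le T\le2W+X$.
\end{theorem}

\begin{proof}
The statistic $T$ is a sum of independent terms. By Lemma \ref{dec} and (\ref{mom2}), its mean lies in $[W/2,3W/2]$ and its variance is at most $CS'$. This gives the bounds on $T$. The bound on $L(0)$ is in Lemma \ref{depois}.

Put $r_j=\beta(q_j-y_j)$ and
\[
D(\beta)=\E[\|\bm r\|_k^k\mid\y],\qquad P(\beta)=\sum_j\E[\psi(y_j,r_j,\lambda_j)\mid\y].
\]
Thus $D(\beta)$ is the first term of $CV(\beta)$.

First, we bound the effect of the truncation. Let $|r|>K\sqrt{a+1}$ and $x=a-\lambda$. If $|x|\le\eta|r|$, then the left side of (\ref{cross}) is at most $c\eta|r|^k$. Otherwise it is at most $c\eta^{-k}|x|^k$, and $|x|>\eta K\sqrt{a+1}$. By the choice of $K$ it is then at most $c\eta|x|^{k+1}/\sqrt{a+1}$. The variables $|y_j-\lambda_j|^{k+1}/\sqrt{y_j+1}$ are independent, so by (\ref{mom1}) and (\ref{mom2}) their sum is at most $cS+X$. Therefore,
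\begin{equation}\label{a1}
|M(\beta)-M(0)-D(\beta)-P(\beta)|\le c\eta D(\beta)+c\eta S+X.
\end{equation}

Second, we compare $P(\beta)$ with its estimate. Fix $j$ and a frequency vector $\bm u$ on $\N\setminus\{j\}$. Let $\mu_a$ be the law of $\beta(Q_j-a)$ when the copies remaining after deletion have frequencies $\bm u$ outside the cell $j$, and a $Bin(a,1-\delta)$ frequency in it. With this $\mu$ put
\[
f_{j,\beta}(a,\bm u)=\U\rho_\mu(a)-\int\psi(a,r,\lambda_j)\,\mu_a(dr),\qquad
\bar f_{j,\beta}(\bm u)=\E f_{j,\beta}(y_j,\bm u).
\]
Since $\U$ is linear,
\[
CV(\beta)-D(\beta)-P(\beta)=\sum_j\E[f_{j,\beta}(y_j,\y'_{-j})\mid\y].
\]
Lemma \ref{dec}(ii) gives $|\bar f_{j,\beta}|\le cw(\lambda_j)$. Next, (\ref{env}) and Lemma \ref{dec}(i) give
\[
\sum_{\beta\in B}|f_{j,\beta}(a,\bm u)|\le C\big(a^{k/2}+\psi^*(a)\big),
\]
with $\lambda=\lambda_j$ in $\psi^*$. Hence $\sum_{\beta\in B}\E f_{j,\beta}^2\le Cs_{2k}(\lambda_j)$ by (\ref{mom2}).

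Let $\Xi(\beta)=\sum_j\E[f_{j,\beta}-\bar f_{j,\beta}\mid\y]$. Centring does not increase the second moment, so Lemma \ref{var} yields
\[
\E\sup_{\beta\in B}\Xi(\beta)^2\le\sum_{\beta\in B}\E\,\Xi(\beta)^2\le CS'.
\]
Consequently,
\begin{equation}\label{a2}
|CV(\beta)-D(\beta)-P(\beta)|\le cW+X\qquad\text{for all }\beta\in B.
\end{equation}

Finally, $D(\beta)\le2^{k-1}(M(\beta)+M(0))\le cL(\beta)+cS+X$ by Lemma \ref{depois}. We add (\ref{a1}) and (\ref{a2}), replace $M$ by $L$ using the same lemma, and recall that $\eta S\le W$.
\end{proof}

\subsection{Oracle inequality}

\begin{theorem}\label{main}
Let $1\le k<\infty$ and $A\ge1$, and let $\hh$ be as in (a) or (b). For every $n$ and every p.m.f.\ $\p$ the estimator (\ref{rule}) satisfies
\begin{align}
R_k^k(\fh)&\le R_k^k(\hh)+C\sigma_n^k,\label{m1}\\
R_k^k(\fh)&\le(R_k^*)^k+cV_k(An)+C\sigma_n^k.\label{m2}
\end{align}
Here $C\le\tau^{-c}\exp(cA^\gamma)$, the constants $c$ and $\gamma$ depend on $k$ only, and $\gamma=1$ for $k=1$.
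\end{theorem}

\begin{proof}
The loss is at most $2^k$, and $\mathbb P[N>n]\le e^{-\delta^2n/2}\le Cn^{-k}\le C\sigma_n^k$. So we may suppose that $\hat\beta=\hat\beta_n$ is given by (\ref{rule}) for all $N$. Then $\hat\beta$ is a function of $\y$, and $R_k^k(\fh)=\nu^{-k}\E L(\hat\beta)$.

Take $c_2=4c_1+4$. Take $c_0$ so small that Theorem \ref{acc} applies and $2c_0c_1(7c_1+4c_2)\le1$. By the definition of $\hat\beta$, for all $\beta\in B$,
\begin{equation}\label{basic}
L(\hat\beta)-L(\beta)\le c_1\eta\big(L(\hat\beta)+L(\beta)\big)+2c_1W+X+c_2T_+\big(1\{\beta\ne1\}-1\{\hat\beta\ne1\}\big).
\end{equation}
Since $c_1\eta\le1/2$, the choice $\beta=0$ gives $L(\hat\beta)\le(7c_1+4c_2)S+X$. Therefore, whenever $L(\hat\beta)>L(\beta)$, the first term on the right of (\ref{basic}) is at most $W+X$.

If $L(\hat\beta)>L(1)$, then $\hat\beta\ne1$, and (\ref{basic}) gives
\[
L(\hat\beta)-L(1)\le(2c_1+1)W-c_2W/2+X=X-W.
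\]
Thus in all cases
\begin{equation}\label{p1}
L(\hat\beta)\le L(1)+(X-W)_+ .
\end{equation}
In the same way, $L(\hat\beta)\le L(\beta)+cW+X$ for all $\beta\in B$. For any $\beta\in[0,1]$ there is $\theta\in[1-\eta,1]$ with $\theta\beta\in B$, and $L(\theta\beta)\le L(\beta)+\eta L(0)$ by convexity. Hence
\begin{equation}\label{p2}
L(\hat\beta)\le\min_{0\le\beta\le1}L(\beta)+cW+(X-W)_+ .
\end{equation}
Since $s_{2k}(\lambda)=s_k(\lambda)(1+\lambda)^{k/2}$ and $W\ge A^{-k}S$,
\[
\E(X-W)_+\le\frac{\E X^2}{4W}\le\frac{CS'}{S}\le C(1+n\|\p\|_\infty)^{k/2}=Cn^k\sigma_n^k .
\]
We take expectations in (\ref{p1}) and (\ref{p2}) and divide by $\nu^k$. As $\nu\ge5n/6$, we have $V_k(A\nu)\le cV_k(An)$ by (\ref{scal}), and both inequalities follow. The bound on $C$ follows from the definitions of $K$, $\delta$ and $b$.
\end{proof}

\begin{cor}\label{mid}
Let $1<k<\infty$ and $\varepsilon>0$. For a suitable $A=A(k,\varepsilon)$, all $n$ and all $\p$,
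\[
R_k(\fh)\le\min\big\{R_k(\hh),\ R_k^*+\varepsilon R_k(\ph)\big\}+C(k,\varepsilon,\tau)\,\sigma_n .
\]
In particular, $R_k(\fh)\le\min\{R_k(\hh),(1+\varepsilon)R_k(\ph)\}+C(k,\varepsilon,\tau)\,\sigma_n$.
\end{cor}
\begin{proof}
The exponent $\min(k-1,k/2)$ in (\ref{scal}) is positive. So by (\ref{VR}) we have $cV_k(An)\le\varepsilon^k(R_k^k(\ph)+\sigma_n^k)$ for large $A$. Take $k$th roots in Theorem \ref{main}.
\end{proof}

\begin{cor}\label{tv}
Let $k=1$ and $\varepsilon>0$. For a suitable $A$ of order $\log n$, all $n\ge3$ and all $\p$,
\[
R_1(\fh)\le\min\Big\{R_1(\hh),\ R_1^*+C'\sum_j\min\Big(p_j,\sqrt{\frac{p_j}{n\log n}}\Big)\Big\}+C'n^{\varepsilon}\sigma_n ,
\]
where $C'$ depends on $\varepsilon$ and $\tau$ only.
\end{cor}
\begin{proof}
Take $A=\max(1,\varepsilon c^{-1}\log n)$ with $c$ from Theorem \ref{main}. Then use (\ref{scal}) and the bound $V_1(t)\le\sum_j\min(p_j,\sqrt{p_j/t})$.
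\end{proof}

\subsection{The end points $k=1$ and $k=\infty$}

In this subsection $\hh=\gh$. The lower bounds hold for all estimators, including those which are randomised or are not probability vectors.

If $\p$ has at most $d$ atoms, the sum in Corollary \ref{tv} is at most $\sqrt{d/(n\log n)}$. So the excess over the oracle in $\ell_1$ tends to zero uniformly when $d=o(n\log n)$. The next theorem shows that it does not when $d$ is a large multiple of $n\log n$. In particular, $\log n$ in Corollary \ref{tv} cannot be replaced by a function of larger order when $\varepsilon<1/2$.

\begin{theorem}\label{low1}
There is an absolute constant $c_3$ with the following property. For all large $n$ and every estimator $\xh$ there is a p.m.f.\ with at most $c_3n\log n$ atoms for which
\[
R_1(\xh)\ge\min\{R_1(\gh),R_1(\ph)\}+\frac1{25}.
\]
\end{theorem}

\begin{proof}
We construct two priors which the data cannot tell apart. Under the first one mass should be spread over the unseen cells, and under the second one such mass is wasted. Fix a small $\varepsilon>0$. The constants in $O(\varepsilon)$ are absolute. Put
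\[
c_3=300/\varepsilon^2,\quad d=\lfloor c_3n\log n\rfloor,\quad t_1=n/d,\quad t_2=t_1/\varepsilon,\quad I=[t_1,\log n],\quad J=\lceil10\log n\rceil .
\]

\emph{The priors.} For a polynomial $P$ of degree at most $J$, Markov's inequality for the derivative gives, for large $n$,
\[
|P(t_1)-P(t_2)|\le\frac{2J^2t_2}{|I|}\max_I|P|\le\varepsilon\max_I|P| .
\]
By the Hahn--Banach theorem, the functional $P\mapsto\frac45(P(t_1)-P(t_2))$ is represented by a signed measure on $I$ of total variation at most $\varepsilon$ and total mass zero. Adding the same point mass to its negative and positive parts, we get measures $\omega_1,\omega_2$ of mass $\varepsilon$ such that
\[
\Pi_i=\tfrac15\delta_1+\tfrac45\delta_{t_i}+\omega_i,\qquad i=1,2,
\]
have the same moments up to order $J$. Here $\delta_t$ is the unit mass at $t$.

Let $G_i$ be the probability measure which equals $(t_1/t)\Pi_i(dt)$ on $I$ and has its remaining mass at $0$. For large $n$,
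\[
4/5\le G_1(I)\le4/5+2\varepsilon,\qquad G_2(I)\le2\varepsilon .
\]
In this proof $\lambda_0,\dots,\lambda_{d-1}$ are i.i.d.\ with law $G_i$, the counts $y_j\sim Pois(\lambda_j)$ are independent given $\la$, and $\p=\la/\|\la\|_1$. If $\la=\bm0$, we let $\p$ be the unit mass at $0$. The sum $\|\la\|_1$ has mean $n'=(1+\varepsilon)n$ and variance at most $n'\log n$.

The measures $G_1$ and $G_2$ have the same moments up to order $J$. Expanding $e^{-t}t^a/a!$ in powers of $t$, we see that the two laws of $y_j$ are at $\ell_1$-distance at most
\[
\sum_{l>J}\frac{(2\log n)^l}{l!}=O(n^{-6}).
\]
So the total variation distance between the two laws of $\y$ tends to zero.

\emph{An arbitrary estimator.} We may assume that $\xh\ge0$ and $\|\xh\|_1\le2$, since otherwise its positive part or the zero vector does better. With probability tending to one, $\y$ contains at least $n$ points. Taken in random order, the first $n$ of them are a sample from $\p$. Let $\bm\xi$ be $n'$ times the value of $\xh$ at this sample, and let $\bm\xi=\bm0$ if there are fewer than $n$ points. The Bayes risk $\mathcal R_i$ of $\xh$ under the $i$th prior satisfies
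\[
n'\mathcal R_i\ge\E_i\sum_{j<d}|\xi_j-\lambda_j|-o(n).
\]

We write $|\xi_j-\lambda_j|=\lambda_j+\xi_j-2\min(\xi_j,\lambda_j)$ and condition on $\y$ and $\bm\xi$. The conditional law of $\lambda_j$ depends on $y_j$ only.
\begin{itemize}
\item If $y_j=0$, then $\lambda_j>0$ with conditional probability at most $G_i(I)$. So the conditional mean of $\xi_j-2\min(\xi_j,\lambda_j)$ is at least $(1-2G_i(I))\xi_j$.
\item If $y_j=1$, then $\lambda_j=t_i$ with conditional probability at least $\frac45e^{-t_i}/(1+\varepsilon)\ge\frac12$. So the same conditional mean is at least $-2t_i$. The expected number of such cells is at most $n'$.
\end{itemize}
We discard the cells with $y_j\ge2$. Further,
\[
\E_i\sum_{j<d}\lambda_j1\{y_j\le1\}=n\int(1+t)e^{-t}\,\Pi_i(dt)\ge n\Big(\frac45+\frac2{5e}-o(1)\Big).
\]
Let $\theta_i=\E_i\sum_{j<d}\xi_j1\{y_j=0\}/n'$. The variable under the expectation lies in $[0,2]$, so $\theta_1-\theta_2\to0$. We have shown that, up to $O(\varepsilon)+o(1)$,
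\[
\mathcal R_1\ge\frac45+\frac2{5e}-\frac35\theta_1,\qquad \mathcal R_2\ge\frac45+\frac2{5e}+\theta_2 .
\]
Hence
\begin{equation}\label{l1}
5\mathcal R_1+3\mathcal R_2\ge\frac{32}5+\frac{16}{5e}-O(\varepsilon)-o(1).
\end{equation}

\emph{The two competitors.} Let $\bm u$ be uniform on $\{0,\dots,d-1\}$. Kolmogorov's inequality for the partial sums of $\la$ and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality show that the uniform distance between $F_n$ and the distribution function of $\bm u$ tends to zero in probability. By (\ref{marsh}), $\|\gh-\bm u\|_1\to0$ in probability. Under the first prior the expected fraction of cells with $\lambda_j=0$ is at most $1/5$, and the other cells have $p_j\ge n/(d\|\la\|_1)$. Since $\|\bm u-\p\|_1=2\sum_j(u_j-p_j)_+$,
\[
\E_1R_1(\gh)\le\frac25+O(\varepsilon)+o(1).
\]

Next, $R_1(\ph)=2\sum_j\E(p_j-\hat p_{n,j})_+$. Each term of this sum is at most $p_j$, and it equals $p_j(1-p_j)^n$ if $p_j\le1/n$. With probability tending to one, the cells with $\lambda_j=1$ have $1-O(\varepsilon)\le np_j\le1$ and total mass at least $1/5-O(\varepsilon)$. Therefore,
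\[
\E_2R_1(\ph)\le\frac85+\frac2{5e}+O(\varepsilon)+o(1).
\]

Together with (\ref{l1}) these bounds give
\[
\frac58\big(\mathcal R_1-\E_1R_1(\gh)\big)+\frac38\big(\mathcal R_2-\E_2R_1(\ph)\big)\ge\frac1{4e}-\frac1{20}-O(\varepsilon)-o(1).
\]
Since $1/(4e)-1/20>1/25$, the theorem follows by taking $\varepsilon$ small.
\end{proof}

In the supremum norm the obstruction is a single raised cell which cannot be located.

\begin{theorem}\label{lowinf}
For every $C'>0$, all large $n$ and every estimator $\xh$ there is a p.m.f.\ for which
\[
R_\infty(\xh)\ge R_\infty^*+R_\infty(\ph)/200+C'\sigma_n .
\]
\end{theorem}

\begin{proof}
Let $d=\lfloor\sqrt n\rfloor$, $s=(nd)^{-1/2}$ and $\Delta=s\sqrt{(\log d)/2}$. Let $\bm u$ be uniform on $\{0,\dots,d-1\}$, let $\bm e_l$ be the $l$th unit vector, and put $\p^l=(1-\Delta)\bm u+\Delta\bm e_l$ for $l<d$. For large $n$ the non-zero entries of these vectors lie in $[1/(2d),2/d]$. In particular, $\sigma_n\le2s=o(\Delta)$. We write $\bar\E$ for the expectation under $\p^l$ with $l$ uniform.

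We have $\sum_jp^l_jp^{l'}_j/u_j=1+\Delta^2(d\,1\{l=l'\}-1)$. So the $\chi^2$-divergence of the mixture from the law of the sample under $\bm u$ is at most $d^{-1}\exp(n\Delta^2d)=d^{-1/2}$. Also,
\[
\|\xh-\p^l\|_\infty\ge\Delta(1-1/d)-\min(\Delta,\|\xh-\bm u\|_\infty).
\]
It follows that
\begin{equation}\label{li}
\E_{\bm u}\|\xh-\bm u\|_\infty+\bar\E\|\xh-\p^l\|_\infty\ge(1-o(1))\Delta .
\end{equation}

Next, we bound the oracle risk. The value $\hat g_{n,0}$ is the largest mean of $\ph$ over an initial segment of $\{0,\dots,d-1\}$, and $\hat g_{n,d-1}$ is the smallest mean over a final segment. The mean of $\ph-\p$ over a segment of length $i$ has fourth moment $O(s^4/i^2)$, which is summable in $i$. The mean of $\p^l-\bm u$ is at most $\Delta/(l+1)$ over an initial segment and at least $-\Delta/d$ over a final one. Hence $\|\gh-\bm u\|_\infty$ has expectation $O(s)$, both under $\E_{\bm u}$ and under $\bar\E$. In particular, $R^*_\infty=O(s)$ at $\bm u$.

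By Bernstein's inequality, $\mathbb P[\|\ph-\p\|_\infty>8\Delta]\le2d^{-5}=o(s)$ for each of these distributions. So $R_\infty(\ph)\le9\Delta$. Treating the cell $l$ separately, we get
\[
\|\fh(8/9)-\p^l\|_\infty\le\max\Big(\frac{8\Delta}9,\frac{\|\ph-\p^l\|_\infty}9\Big)+\|\gh-\bm u\|_\infty+|\hat p_{n,l}-p^l_l|+\frac\Delta d .
\]
Thus the average of $R^*_\infty$ over $l$ is at most $8\Delta/9+O(s)$. By (\ref{li}), $R_\infty(\xh)-R_\infty^*\ge\Delta/19$ at $\bm u$ or at some $\p^l$. It remains to note that $1/19>9/200$.
\end{proof}

Corollary \ref{mid} and Theorems \ref{low1} and \ref{lowinf} together answer the question posed in the introduction.

\begin{theorem}\label{iff}
For the stacked Grenander estimator the oracle is attainable in $\ell_k$, in the sense of (\ref{att}), if and only if $1<k<\infty$.
\end{theorem}

\section{Comparison with least-squares cross-validation}\label{s5}

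Let $\fh^{LS}$ be the stacked Grenander estimator of \cite{pas}. Its mixture parameter is $b_n/a_n$ truncated to $[0,1]$, where
\[
a_n=\|\gh-\ph\|_2^2,\qquad
b_n=\frac{1-\|\ph\|_2^2}{n-1}+\sum_j\hat p_{n,j}\big(\hat g^{\backslash[j]}_{n,j}-\hat g_{n,j}\big),
\]
and $\gh^{\backslash[j]}$ is computed without one observation equal to $j$. The proof of Theorem 4 in \cite{pas} shows that $b_n\le2/(n-1)$. The next result shows that this rule cannot replace (\ref{rule}), even if a constant factor is allowed.

\begin{theorem}\label{ls}
Let $1\le k<\infty$ and $k\ne2$. For all large $n$ there is a p.m.f.\ for which
\[
R_k(\fh^{LS})\ge c\,n^{|k-2|/(4k)}\big(\min\{R_k(\gh),R_k(\ph)\}+\sigma_n\big).
\]
\end{theorem}

\begin{proof}
Put $\Delta=10/\sqrt n$.

First, let $k<2$. Take $p_0=1/4-\Delta$, $p_1=1/4+\Delta$, and $p_j=1/(2n^2)$ on the next $n^2$ cells. Apply (\ref{marsh}) to the p.m.f.\ obtained by setting $\Delta=0$. With the DKW inequality this gives $R_k(\gh)=O(n^{-1/2})$.

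By Chebyshev's inequality, $\hat p_{n,1}-\hat p_{n,0}\ge\Delta$ with probability at least $0.99$. Then $a_n\ge\Delta^2/2=50/n$, and the mixture parameter is at most $1/2$. With probability tending to one at least $n/4$ observations fall in the cells $j\ge2$, and then $\|\ph-\p\|_k^k\ge(n/4)(2n)^{-k}$. Since $1/k-1>-1/2$, it follows that $R_k(\fh^{LS})\ge cn^{1/k-1}$. This is more than required.

Second, let $k>2$. Take $d=\lfloor\sqrt n/20\rfloor$ and $\p=\bm u+\Delta(\bm e_{d-1}-\bm e_0)$, with $\bm u$ uniform on $\{0,\dots,d-1\}$. By the DKW and Markov inequalities, with probability at least $0.98$ the function $F_n$ is within $\Delta/2$ of the true distribution function and $\|\ph-\p\|_2\le\Delta$.

On this event $F_n$ and all its leave-one-out versions lie below the distribution function of $\bm u$, so $\gh=\gh^{\backslash[j]}=\bm u$. Hence $0<a_n\le6\Delta^2$ and $b_n\ge1/(2n)$, and the mixture parameter is at least $1/1200$. Since $\hat p_{n,0}-p_0=O_p((nd)^{-1/2})$, the cell $0$ alone gives $R_k(\fh^{LS})\ge cn^{-1/2}$. On the other hand, $R_k(\ph)+\sigma_n\le cn^{-1/2}d^{1/k-1/2}$ by (\ref{VR}).
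\end{proof}

\section{Conclusion and discussion}\label{s6}

For $1<k<\infty$, stacking with the empirical estimator protects an arbitrary estimator against misspecification at no first-order cost, up to the noise level of one cell. The mixture parameter has to be selected for the norm at hand. In total variation the excess risk vanishes uniformly for $o(n\log n)$ atoms, and it need not vanish for a multiple of $n\log n$ atoms. In the supremum norm the best mixture cannot be matched.

Three questions remain. First, the constant in Theorem \ref{main} grows very fast with $A$, and the criterion requires many refits. We have not studied it numerically, and we do not know the best dependence of $C_\varepsilon$ on $\varepsilon$ in (\ref{att}).

Second, an estimator which is not a contraction is trained on at most $(1-\tau)n$ observations. It would be useful to remove this restriction for the log-concave and unimodal maximum likelihood estimators.

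Third, Theorem \ref{low1} shows that the best factor in front of $\min\{R_1(\gh),R_1(\ph)\}$ is larger than one, but it does not determine this factor.

\section{Appendix}

We begin with moment bounds. Let $Y\sim Pois(\lambda)$. The following facts are standard, with constants depending on the exponent $t$. If $\lambda\le1$, then $\E[(1+Y)^t;Y\ge1]\le c\lambda$. If $\lambda\ge1$, then $\E|Y-\lambda|^t\le c\lambda^{t/2}$ for $t\ge0$, and $\E(1+Y)^t\le c\lambda^t$ for all real $t$.

Put $\Delta_a=\sqrt{a+1}+|a-\lambda|$. We separate the value $Y=0$ when $\lambda\le1$ and use the Cauchy--Schwarz inequality when $\lambda\ge1$. This gives
\begin{gather}
\E|Y-\lambda|^k+\E\frac{|Y-\lambda|^{k+1}}{\sqrt{Y+1}}\le cs_k(\lambda),\label{mom1}\\
\E Y^k+\E\frac{|Y-\lambda|^{2k+2}}{Y+1}+\E\big[|Y-\lambda|\Delta_Y^{2k-1}\big]\le cs_{2k}(\lambda),\label{mom2}\\
\E\frac{\Delta_{Y+1}^{2t}}{(Y+1)^2}\le c(1+\lambda)^{t-2}\qquad\text{for }t\in\{k-1,k\}.\label{mom3}
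\end{gather}
A binomial variable is dominated in the convex order by the Poisson variable with the same mean. So its central absolute moments of orders $k$ and $2k$ obey the same bounds, which proves the first inequality in (\ref{VR}).

For the second one let $x\sim Bin(n,p)$, with $p\le1/2$ and $\lambda=np$. If $\lambda\le1/2$, then $\mathbb P[x=1]\ge\lambda/2$. If $\lambda\ge1/2$, then the variance is at least $\lambda/2$ and the fourth central moment is at most $5\lambda^2$, so $\E|x-\lambda|\ge c\sqrt\lambda$ by H\"older's inequality. In both cases $\E|x-\lambda|^k\ge cs_k(\lambda)$. At most one cell has $p_j>1/2$, and it contributes at most $\sigma_n^k$ to $V_k(n)$.

\begin{proof}[Proof of Lemma \ref{dec}]
Put $\Lambda(u)=(1+|u|^2)^{k/2-1}$ for $u\in\R^2$. We will repeatedly use
\begin{equation}\label{peetre}
\Lambda(u+v)\le c\Lambda(u)(1+|v|)^k .
\end{equation}

(i) The Fourier transform of $\tilde\kappa_b$ is supported in the disc of radius $1/b$, and its derivatives of any fixed order are bounded by $e^{c/b^2}$. Hence $|\tilde\kappa_b(v)|\le e^{c/b^2}(1+|v|)^{-k-4}$. By assumption,
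\[
\sum_i|F_{\rho_i}(v)|\le c\Lambda(v)+c|v|^{-1}1\{|v|\le1\},
\]
and the last term is integrable in the plane. With (\ref{peetre}) this gives $\sum_i|F_{\rho_i}|*|\tilde\kappa_b|\le e^{c/b^2}\Lambda$. Under the density in the definition of $\U$, the variable $|v|^2$ has the Gamma distribution with shape $a$. The mean of $\Lambda$ is therefore at most $ca^{k/2-1}$, and (i) follows.

Next, we compute the expectation of $\U\rho(Y)$. Let $|u|^2=\lambda$, and let $G$ have density $\pi^{-1}e^{-|v|^2}$. By the Poisson representation of the non-central $\chi^2$-distribution, $|u+G|^2$ is a Gamma variable with random shape $Y+1$. The function $F_\rho*\tilde\kappa_b$ is radial, and the convolution of $\tilde\kappa_b$ with the density of $G$ is $\kappa_b$. Using $\E\,Yf(Y)=\lambda\E f(Y+1)$, we obtain $\E\,\U\rho(Y)=\lambda(F_\rho*\kappa_b)(u)$. Thus
\begin{equation}\label{bias}
\E\,\U\rho(Y)-\rho(\lambda)=\lambda\int\kappa_b(v)\big(F_\rho(u+v)-F_\rho(u)\big)\,dv .
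\end{equation}

(iii) We have $F_w(u)=A^{1-k}\Lambda(\sqrt Au)$ and $|\nabla\Lambda|\le c\Lambda$. By (\ref{peetre}),
\[
|F_w(u+v)-F_w(u)|\le c\sqrt A|v|\,(1+\sqrt A|v|)^kF_w(u).
\]
Since $\sqrt A\,b\le c_0$, the bias (\ref{bias}) is at most $cc_0w(\lambda)$ in absolute value.

(ii) Let $\psi_a(\lambda)=\int\psi(a,r,\lambda)\,\mu_a(dr)$. Then $\rho_\mu(\lambda)/\lambda=f_0(\lambda)+f_1(\lambda)$, where
\[
f_0(\lambda)=\frac{e^{-\lambda}\psi_0(\lambda)}\lambda,\qquad f_1(\lambda)=\E\frac{\psi_{Y+1}(\lambda)}{Y+1}.
\]
Write $F_i(v)=f_i(|v|^2)$.

First, consider $f_1$. The function $\psi_a$ is locally Lipschitz, with $|\psi_a|\le cK^{k-1}\Delta_a^k$ and, almost everywhere, $|\psi_a'|\le cK^{k-1}\Delta_a^{k-1}$. Further,
\[
f_1'(\lambda)=\E\frac{\psi'_{Y+1}(\lambda)}{Y+1}+\E\Big[\frac{Y-\lambda}\lambda\,\frac{\psi_{Y+1}(\lambda)}{Y+1}\Big].
\]
The Cauchy--Schwarz inequality and (\ref{mom3}) give $\sqrt\lambda\,|f_1'(\lambda)|\le cK^{k-1}(1+\lambda)^{k/2-1}$, that is, $|\nabla F_1|\le cK^{k-1}\Lambda$. By (\ref{peetre}), the contribution of $F_1$ to (\ref{bias}) is at most $cK^{k-1}b\,s_k(\lambda)$. For $k>1$ this is at most $cA^{-k}s_k(\lambda)\le cw(\lambda)$. For $k=1$ it is at most $cA^{-1/2}s_1(\lambda)\le cw(\lambda)$.

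Second, consider $f_0$ for $k>1$. With $\chi(x)=k\,{\rm sgn}(x)|x|^{k-1}$,
\[
f_0(\lambda)=e^{-\lambda}\int_{|r|\le K}\int_0^1\big(\chi(t\lambda-r)-\chi(t\lambda)\big)\,dt\,\mu_0(dr).
\]
We have $|\chi(x)-\chi(x')|\le c|x-x'|^\alpha(|x|+|x'|)^{k-1-\alpha}$, and the factor $e^{-\lambda}$ absorbs all powers of $1+\lambda$. So $|F_0|\le cK^{k-1}\Lambda$, and $|F_0(u+v)-F_0(u)|\le cK^{k-1}|v|^\alpha\Lambda(u)$ for $|v|\le1$. By (\ref{peetre}), for all $v$,
\[
|F_0(u+v)-F_0(u)|\le cK^{k-1}|v|^\alpha(1+|v|)^k\Lambda(u).
\]
The contribution to (\ref{bias}) is at most $cK^{k-1}b^\alpha s_k(\lambda)\le cw(\lambda)$.

Finally, for $k=1$,
\[
f_0(\lambda)=-2e^{-\lambda}\int_{0\le r\le K}\min(1,r/\lambda)\,\mu_0(dr).
\]
Thus $|F_0|\le2$ and $|\nabla F_0(v)|\le c/|v|$, which gives $|F_0(u+v)-F_0(u)|\le c\min(1,|v|/|u|)$. The contribution to (\ref{bias}) is at most
\[
c\lambda\min(1,b/\sqrt\lambda)\le c\lambda(1+A\lambda)^{-1/2}=cw(\lambda).\qedhere
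\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{var}]
It is enough to treat finitely many non-zero $f_j$, and we may discard the cells with $\lambda_j=0$. The orthonormal Charlier polynomials of $Pois(\lambda)$ are defined by
\[
e^{-\lambda t}(1+t)^a=\sum_{l\ge0}t^l\,(\lambda^l/l!)^{1/2}\,P_l^\lambda(a).
\]
Since $\E[(1+t)^{y_i'}\mid y_i]=(1+(1-\delta)t)^{y_i}$, we have
\[
\E\big[P_l^{(1-\delta)\lambda_i}(y_i')\mid y_i\big]=(1-\delta)^{l/2}P_l^{\lambda_i}(y_i).
\]
Expand $f_j$ in the orthonormal basis
\[
P_{l_j}^{\lambda_j}(y_j)\prod_{i\ne j}P_{l_i}^{(1-\delta)\lambda_i}(y_i'),
\]
indexed by finitely supported sequences $\bm l$, and call the coefficients $f_{j,\bm l}$. By assumption $f_{j,\bm l}=0$ when $l_j=0$. Let $s(\bm l)$ be the number of non-zero entries of $\bm l$. By Parseval's identity and the Cauchy--Schwarz inequality, the left side of the lemma equals
\[
\sum_{\bm l}\Big(\sum_{j:\,l_j>0}f_{j,\bm l}\,(1-\delta)^{\sum_{i\ne j}l_i/2}\Big)^2
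\le\sum_{\bm l}s(\bm l)(1-\delta)^{s(\bm l)-1}\sum_jf_{j,\bm l}^2 .
\]
It remains to note that $s(1-\delta)^{s-1}\le\sum_{i<s}(1-\delta)^i\le1/\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{depois}]
Let $\bm Z_l=\sum_{i\le l}(\bm e_{z_i}-\p)$ for $l\le n$, where $\bm e_j$ is the $j$th unit vector. Since $s_k(\theta\lambda)\le\sqrt\theta\,s_k(\lambda)$ for $\theta\le1$, the binomial moment bounds give $\E\|\bm Z_l\|_k^k\le c\sqrt{l/n}\,S$.

Multinomial counts are negatively associated, cf.\ \cite{jp}. In particular, functions of two different counts have non-positive covariance if both functions are increasing or both are decreasing. Applying this separately to $\sum_j(Z_{l,j})_+^k$ and $\sum_j(Z_{l,j})_-^k$, we get ${\rm Var}\,\|\bm Z_l\|_k^k\le cS'$. Thus
\begin{equation}\label{Z}
\|\bm Z_l\|_k^k\le c\sqrt{l/n}\,S+X .
\end{equation}
Conditioning on $\y$ does not increase $\E X^2$, so the case $l=n$ gives the bound on $L(0)$.

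Let $\Gamma=\|\nu\hh-\bm q\|_k^k+\|\nu\ph-\y\|_k^k$. We claim that
\begin{equation}\label{Gam}
\Gamma\le c\sqrt\delta\,S+X .
\end{equation}
The event $\mathcal G=\{(1-3\delta)n\le N',\ N\le n\}$ fails with probability at most $2e^{-\delta^2n/2}$. We have $\Gamma\le c(n+N)^k$ and $S'\ge\nu\ge5/6$. By the Cauchy--Schwarz inequality,
\[
\E[\Gamma^2;\mathcal G^c]\le cn^{2k}e^{-\delta^2n/4}\le CS' .
\]

On $\mathcal G$ we have
\[
\nu\ph-\y=(\bm Z_n-\bm Z_N)-\delta\bm Z_n+(\nu-N)\p .
\]
Given $N$ and $N'$, the first term has the law of $\bm Z_{n-N}$, and $n-N\le3\delta n$. So (\ref{Z}) bounds the first two terms. For the third one,
\[
\E\|(\nu-N)\p\|_k^{2k}\le c\nu^k\|\p\|_k^{2k}\le c\sum_j\lambda_j^k\le cS' .
\]
Also, $N'\ge m$ on $\mathcal G$. Hence $\nu\hh=\bm q$ in case (a). In case (b),
\[
\|\nu\hh-\bm q\|_k\le n\|\ph-\hat{\bm p}_m\|_k\le\|\bm Z_n-\bm Z_m\|_k+6\delta\|\bm Z_m\|_k ,
\]
with $n-m\le3\delta n$, and (\ref{Z}) applies again. This proves (\ref{Gam}).

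For every $\beta$, the vectors $\nu\fh(\beta)$ and $\beta\bm q+(1-\beta)\y$ are at $\ell_k$-distance at most $\Gamma^{1/k}$. For $x,x'\ge0$ we have $|x^k-x'^k|\le\eta x^k+c\eta^{1-k}|x-x'|^k$. Therefore,
\[
|L(\beta)-M(\beta)|\le\eta L(\beta)+c\eta^{1-k}\,\E[\Gamma\mid\y].
\]
The lemma follows from (\ref{Gam}), because $\sqrt\delta\le\eta^k$.
\end{proof}

\end{document}
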